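\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}{Definition}
\newdefinition{hypothesis}{Hypothesis}
\newdefinition{problem}{Problem}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}

\def\R{\mathbb{R}}
\def\Exp{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\ind{\mathbf{1}}
\def\A{\mathbf{A}}
\def\F{\mathcal{F}}
\def\NN{\mathcal{N}}
\def\sd{\,\triangle\,}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{frontmatter}

\title{Critical Leaf Size and Convergence Analysis\\ of the Iterated Divide-and-Conquer Method\\ for the Random 0-1 Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the Divide-and-Conquer method for the 0-1 Knapsack Problem, applied repeatedly to its own output, becomes an exact method on random instances. The $n$ items are independent, with a continuous positive density on the unit cube. There is a fixed number $d$ of capacities, proportional to $n$ and all with positive limiting dual price. With probability tending to one, every feasible solution other than the optimum can be improved by changing $(6d/\pi^{2}+o(1))\ln n$ items, and no smaller constant suffices. The same number is the critical leaf size for convergence from every starting solution. If each round assigns the items at random to $k$ leaves and gives the unused capacity to one of them, the expected number of rounds from the worst start is $n^{(6d/\pi^{2}+o(1))\ln k}$. If every round starts from the greedy solution instead, the exponent is multiplied by $\ln 2$. None of these constants depends on the density or on the capacities.
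\end{abstract}

\end{frontmatter}

\section{Introduction}

The 0-1 knapsack problem (0-1KP) asks for a most profitable subset of $n$ items whose total weight fits within a given capacity \cite{KPP}. Together with its version with $d$ capacity constraints ($d$-KP), it is the standard test case for explaining why simple integer programming methods perform so much better than their worst case suggests.

The Divide-and-Conquer method of Morales and Mart\'inez \cite{MM1,MM2}, extended to $d$-KP in \cite{Mo}, distributes the items and the capacity among the leaves of a tree and solves the leaves separately. Its guarantee in \cite{MM2} comes from a \emph{control solution}: if each leaf receives at least the capacity that a given feasible solution spends on it, the output is at least as good as that solution. The same work singles out an ideal case, where the subdivision loses nothing. Now, the output is itself a control solution for a new subdivision, so the method can be iterated. The aim of this paper is to find out whether iteration leads to the ideal case, how small the leaves may be, and how many rounds it takes.

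\subsection{Literature Review}

In \cite{MM2} the method is shown to attain half of the optimum in the worst case. Its expected performance is estimated in a discrete random model, with greedy solutions and the linear relaxation standing in for the optimum. Mastin and Jaillet \cite{MJ} analyzed another improvement scheme, the rollout algorithm, through its first iteration.

The iterated method is a form of \emph{large neighborhood search} \cite{Shaw}. Song et al.\ \cite{Song} studied experimentally a sequential version for general integer programs, with random and with learned partitions of the variables. A close relative is the local branching of Fischetti and Lodi \cite{FL}, which optimizes over a Hamming ball around the current solution. A neighborhood is called \emph{exact} when all its local optima are global \cite{PS}.

For uniformly distributed items, Lueker \cite{Lu82} bounded the expected integrality gap by $O(\ln^{2}n/n)$, and Goldberg and Marchetti-Spaccamela \cite{GMS} showed that this order is correct. Gap bounds for several constraints are due to Dyer and Frieze \cite{DF} and to Borst et al.\ \cite{BDHT,BDM}. They underlie the analysis of core algorithms \cite{BV} and of branch and bound \cite{DDM}. They also imply that the optimum differs from the rounded linear relaxation in $O(\ln n)$ items. This is a statement about one starting point, whereas exactness concerns all feasible solutions at once. To the best of our knowledge, neither the radius of an exact Hamming neighborhood nor the convergence time of random decomposition had been determined for these models.

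Three ideas used below come from elsewhere. The description of solutions by reduced profits is that of \cite{Lu82,GMS,DF}. The volume growth in \textsc{Lemma} \ref{L hit} is adapted from Lueker's work on subset sums \cite{Lu98}. The Fermi--Dirac weights are the usual tool for partitions into distinct parts \cite{EL,Ve}. In addition, the picture of the best solutions as nearly independent samples is known for number partitioning \cite{Me,BCMN}.

\subsection{Contributions}

All results hold with probability tending to one under \textsc{Hypothesis} \ref{H model}: $d$ is fixed, the items are independent with a continuous positive density on the unit cube, and the capacities are proportional to $n$ with positive limiting prices. This includes Lueker's model, but not the discrete model of \cite{MM2}.

First, the smallest exact Hamming neighborhood has radius $(6d/\pi^{2}+o(1))\ln n$ (\textsc{Theorem} \ref{T radius}). Second, this number is the critical leaf size of the iterated method. Below it there are polynomially many non-optimal fixed points, whatever the partitions; above it random partitions converge from every start (\textsc{Theorem} \ref{T leaf}). Third, with $k$ random leaves, one of which receives the slack, convergence from the worst start takes $n^{(6d/\pi^{2}+o(1))\ln k}$ rounds on average (\textsc{Theorem} \ref{T rounds}). Finally, one such round controlled by the greedy solution is optimal with probability $n^{-(6d\ln 2/\pi^{2}+o(1))\ln k}$ (\textsc{Theorem} \ref{T greedy}).

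The main difficulty is to exclude rare solutions that are more isolated than the typical good ones. We show by duality that the solutions with too few candidate exchanges are so scarce that none of them fills the knapsack. The count reduces to one integral inequality (\textsc{Lemma} \ref{L integral}).

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\#E$ for the cardinality of a set, $\|\cdot\|$ for the maximum norm and $|\cdot|_{1}$ for the sum norm. Inequalities between vectors are coordinatewise. For a family $(v_i)$, a set $F$ and a real vector $y$, we put $v(F)=\sum_{i\in F}v_i$ and $v(y)=\sum_i y_iv_i$. The set of coordinates where $x$ and $y$ differ is $x\sd y$. The entropy function is $h(t)=-t\ln t-(1-t)\ln(1-t)$. Throughout the paper
\[
L=d\ln n,\qquad \alpha=\frac{6}{\pi^{2}},\qquad \varphi(v)=\frac{1}{1+e^{v}} .
\]
The number $n$ is large in terms of all constants, and w.h.p.\ means with probability tending to one as $n\to\infty$. The letters $c,C$ without subscript denote positive constants that may change from line to line.

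\subsection{The Problem}

\begin{problem}[$d$-KP]
Given profits $p_i>0$, weights $w_i\in[0,\infty)^{d}$ and a capacity $\delta\in(0,\infty)^{d}$, maximize $p(x)$ subject to $w(x)\le\delta$ and $x\in\{0,1\}^{n}$.
\end{problem}

In the random model, distinct solutions almost surely have distinct profits. Hence the optimum $x^{*}$ and the optima of all subproblems are unique.

\begin{definition}
\begin{enumerate}[(i)]
\item The \textbf{slack} of $x$ is $\sigma(x)=\delta-w(x)$.
\item The \textbf{greedy solution} $x^{\mathrm G}$ is obtained by rounding down an optimal solution of the linear relaxation. For $d=1$ it packs the items that precede the split item in order of efficiency.
\item The \textbf{exactness radius} $r^{*}$ is the least $r$ such that, for every feasible $x\ne x^{*}$, some feasible $y$ has $p(y)>p(x)$ and $\#(x\sd y)\le r$.
\end{enumerate}
\end{definition}

\begin{example}
Take $d=1$, $\delta=n-1$, one item of weight $n-1$ and profit $n$, and $n-1$ items of weight and profit $1$. The solution that packs all the small items can be improved only by changing every item. Thus $r^{*}=n$ in the worst case.
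\end{example}

\subsection{The Divide-and-Conquer Approach}

Only the leaves of a Divide-and-Conquer tree affect its output, so we describe the method in terms of them.

\begin{definition}
\begin{enumerate}[(i)]
\item A \textbf{round} takes a feasible \textbf{control solution} $x$, a partition of $[n]$ into \textbf{leaves} $V_1,\dots,V_k$, and \textbf{shares} $\sigma_1,\dots,\sigma_k\ge0$ with sum $\sigma(x)$. It solves exactly the subproblem on each $V_j$ with capacity $\sigma_j+\sum_{i\in V_j}w_ix_i$, and returns the union of these solutions.
\item In a \textbf{random round with $k$ leaves}, the items choose their leaves independently and uniformly, and $\sigma_1=\sigma(x)$.
\item The \textbf{iterated method} uses the output of each round as the control solution of the next.
\end{enumerate}
\end{definition}

Part (i) of the next lemma is the control solution principle of \cite{MM2}.

\begin{lemma}\label{L control}
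Let a round with control solution $x$ return $x'$.
\begin{enumerate}[(i)]
\item $x'$ is feasible and $p(x')\ge p(x)$.
\item If $\sigma_1=\sigma(x)$, $y$ is feasible and $x\sd y\subseteq V_1$, then $p(x')\ge p(y)$.
\item If $y^{j}$ equals $x'-x$ on $V_j$ and zero elsewhere, then $\sigma_j-\sigma(x')\le w(y^{j})\le\sigma_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The capacities of the leaves add up to $\delta$. The restrictions of $x$, and in case (ii) those of $y$, are feasible for the leaves. This gives (i) and (ii). For (iii), the vectors $\sigma_j-w(y^{j})$ are nonnegative and add up to $\sigma(x')$.
\end{proof}

\subsection{Results from Combinatorics and Probability}

We begin with two standard facts. Let $(v_i)_{i\in S}$ be vectors in $\R^{d+2}$ with first coordinate $1$. Call $z\in[0,1]^{S}$ a \textbf{$\theta$-sample} of $S$ if $v(z)=\theta v(S)$. The constant vector $\theta$ is an example.

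\begin{lemma}\label{L sample}
\begin{enumerate}[(i)]
\item The support of any $\theta$-sample contains the support of a $\theta$-sample with at most $d+2$ fractional coordinates. The latter support has at most $\theta\#S+d+2$ elements.
\item Let $V$ contain each element independently with probability $t$. With probability at least $t^{d+2}/2$, the set $V$ contains the support of a $\theta$-sample with $\theta\ge t^{d+2}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a vertex of the polytope of $\theta$-samples supported in the given set. For (ii), the vertices $y^{l}$ of the polytope $\{y\ge0:v(y)=v(S)\}$ have at most $d+2$ nonzero coordinates. Write the all-ones vector as a convex combination $\sum_l\theta_ly^{l}$ and keep the terms supported in $V$. The result is a $\theta$-sample with $\theta\le1$ and $\Exp\theta\ge t^{d+2}$, and the claim follows.
\end{proof}

\begin{lemma}\label{L ball}
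Let $v_i\in\R^{d}$ be independent with densities at most $D$, and let $y^{1},\dots,y^{j}$ be linearly independent integer vectors. Then $\prob\big(\|v(y^{l})\|\le t\text{ for all }l\big)\le\big(D(2t)^{d}\big)^{j}$.
\end{lemma}

\begin{proof}
The matrix with rows $y^{l}$ has a $j\times j$ minor of absolute value at least $1$. Condition on the $v_i$ outside its columns and change variables.
\end{proof}

The next lemma converts a large family of approximate solutions into a very accurate one. Its failure probability is small enough for a union bound over solutions. Fix $\tau\in(0,1]$. A \textbf{helper} is a random vector in $[-1,1]^{d}$ whose density is at most $1/\tau$ everywhere and at least $\tau$ on $[-\tau,\tau]^{d}$.

\begin{lemma}\label{L hit}
There are $c_0>0$ and $C_0\ge1$, depending only on $d$ and $\tau$, such that the following holds for fixed $\rho\in(0,1)$, $J\ge1$ and large $n$. Let $(v_i)_{i\in I}$ and $y_1,\dots,y_N$ be independent random vectors in $\R^{d}$. Suppose that the $v_i$ have densities at most $e^{\rho L/2}$, the $y_l$ are helpers, and $N\ge C_0\rho L$. Let $\F$ be a fixed family of at least $e^{(1-\rho)L}$ subsets of $I$, with $\|v(F)\|\le\rho L$ almost surely for all $F\in\F$. Then, except with probability $e^{-JL}+e^{2L-c_0N}$, for every $t$ with $\|t\|\le\rho L$ there are $F\in\F$ and $G\subseteq[N]$ such that
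\[
\#G\le C_0\rho L,\qquad t-v(F)-y(G)\in[0,1/n]^{d}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the sums $v(F)$ are spread out.} We may assume $\#\F=\lceil e^{(1-\rho)L}\rceil$. Let $\Sigma$ be the union of the cubes $v(F)+[0,\frac1{2n}]^{d}$. An affine space of dimension $j-1$ contains at most $2^{j-1}$ binary vectors. So, if some point lies in $2^{j}$ cubes, there are $F_0,\dots,F_j\in\F$ with affinely independent indicators and $\|v(F_l)-v(F_0)\|\le\frac1{2n}$ for all $l$. By \textsc{Lemma} \ref{L ball} this has probability at most
\[
(\#\F)^{j+1}e^{j\rho L/2-jL}\le2^{j+1}e^{L-j\rho L/2}\le e^{-JL}
\]
for a large constant $j$. Otherwise $\vol\Sigma\ge2^{-j-d}e^{-\rho L}$. We fix values of the $v_i$ with this property.

\emph{Step 2: one target and one batch of helpers.} Let $\ell=\lceil3\rho L\rceil$ and $\|t'\|\le\rho L+1$. The set $X_0=t'-\Sigma$ lies in $[-\ell,\ell]^{d}$ and has volume at least $e^{-\ell}$. We claim that, for an integer $C'$ depending only on $d$ and $\tau$, a batch of $C'\ell$ helpers has a subset with sum in $X_0$, except with probability $e^{-\ell}$.

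Put $X_l=X_{l-1}\cup(X_{l-1}-y_l)$. Thus $z\in X_l$ means that $z+y(G)\in X_0$ for some $G\subseteq[l]$. Tile $\R^{d}$ by cubes of side $\tau/2$, and call a set \emph{dense} if it fills a fraction at least $3^{-d}\tau/4$ of some tile. If $X_{l-1}$ is not dense, then $\prob(z+y_l\in X_{l-1})\le1/4$ for every $z$. The expected volume of $X_{l-1}\cap(X_{l-1}-y_l)$ is then at most $\frac14\vol X_{l-1}$. By Markov's inequality, $\vol X_l\ge\frac32\vol X_{l-1}$ with conditional probability at least $1/2$. For $l=O(\ell)$ we have $\vol X_l\le(2\ell+2l)^{d}\le e^{\ell}$, so this growth cannot occur $5\ell$ times. By Chernoff's bound, a dense $X_l$ appears within $O(\ell)$ steps, except with probability $e^{-\ell}/2$.

Fix this $X_l$ and let $z^{*}$ be the center of a tile in which it is dense. Starting from $z=0$, examine further helpers $y$ one by one.
\begin{itemize}
\item If $\|z^{*}-z\|>\tau/2$, add $y$ to $z$ when this reduces the Euclidean distance to $z^{*}$ by at least $\tau/4$.
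\item Otherwise the tile lies in $z+[-\tau,\tau]^{d}$. Add $y$ and stop when $z+y\in X_l$.
\end{itemize}
In both cases $y$ is accepted with probability bounded below in terms of $d$ and $\tau$, and $O(\ell)$ acceptances suffice. A second use of Chernoff's bound proves the claim.

\emph{Step 3: all targets.} Take $C_0=4C'$ and $c_0=1/(2C')$. There are at least $N/(2C'\ell)$ disjoint batches, and all of them fail with probability at most $e^{-c_0N}$. Round each target $t$ down to a point $t'$ of $\frac1{2n}\mathbb Z^{d}$. At most $e^{2L}$ points $t'$ arise, and $y(G)\in t'-\Sigma$ gives the required inclusion for $t$.
\end{proof}

We will use the following elementary integrals over $(0,\infty)$:
\begin{equation}\label{E integrals}
\int\varphi=\ln2,\qquad\int\varphi(1-\varphi)=\frac12,\qquad\int v\varphi(v)\,dv=\int\ln(1+e^{-v})\,dv=\frac1{2\alpha},\qquad\int h(\varphi)=\frac1\alpha .
\end{equation}

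\begin{lemma}\label{L integral}
Let $0\le\mu<1/\alpha$, $\nu=1-\alpha\mu$ and
\[
\Gamma(z)=\ln\Big[(1+e^{z-\mu})^{-1/\nu}+(1+e^{-z-\mu})^{-1/\nu}\Big].
\]
Then $\Gamma$ is even, $|\Gamma(z)|=O(e^{-|z|})$, and $\int_0^\infty\Gamma\le0$.
\end{lemma}

\begin{proof}
The first two claims are immediate, since $1/\nu\ge1$. The map $y(z)=\ln(1+e^{z-\mu})-\ln(1+e^{-z-\mu})$ is an increasing bijection of $[0,\infty)$, with inverse
\[
z_\mu(y)=\tfrac y2+\operatorname{arsinh}\big(e^{\mu}\sinh\tfrac y2\big).
\]
We have $\Gamma(z)=\int_{y(z)/\nu}^{\infty}\varphi-\nu^{-1}\ln(1+e^{-z-\mu})$. Fubini's theorem gives
\begin{equation}\label{E fubini}
\nu\int_0^\infty\Gamma=\nu\int_0^\infty\varphi(v)\,z_\mu(\nu v)\,dv-\int_\mu^\infty\ln(1+e^{-z})\,dz .
\end{equation}
With $t=\tanh(z_\mu-y/2)$ one finds $\partial_\mu z_\mu=t$ and $\partial_\mu^{2}z_\mu=t(1-t^{2})\le2/5$. Hence $z_\mu(y)\le y+\mu\tanh(y/2)+\mu^{2}/5$. The function $\tanh(v/2)=1-2\varphi(v)$ is concave on $[0,\infty)$, and its tangent at $v$ gives
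\[
\tanh(\nu v/2)\le1-2\varphi(v)-2\alpha\mu\,v\varphi(v)(1-\varphi(v)).
\]
By \eqref{E integrals} and an integration by parts, $\int\varphi(1-2\varphi)=1-\ln2$ and $\int2v\varphi^{2}(1-\varphi)=\int\varphi^{2}=\ln2-\frac12$. The first term on the right of \eqref{E fubini} is therefore at most
\[
\frac{\nu^{2}}{2\alpha}+\nu\mu(1-\ln2)-\nu\alpha\mu^{2}\big(\ln2-\tfrac12\big)+\nu\mu^{2}\frac{\ln2}{5}.
\]
The last integral in \eqref{E fubini} has second derivative $\varphi(\mu)\ge\frac12-\frac\mu4$. So it is at least $\frac1{2\alpha}-\mu\ln2+\frac{\mu^{2}}4-\frac{\mu^{3}}{24}$. Since $\nu=1-\alpha\mu$, the terms of order zero and one cancel, leaving
\[
\nu\int_0^\infty\Gamma\le\mu^{2}\Big[(1-\nu)\,\alpha\big(\ln2-\tfrac12\big)+\nu\,\frac{\ln2}{5}+\frac\mu{24}-\frac14\Big].
\]
Both $\alpha(\ln2-\frac12)$ and $\frac{\ln2}5$ are less than $0.14$, and $\mu/24<0.07$. Thus the bracket is negative.
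\end{proof}

\section{Probabilistic Analysis of $d$-KP}

In this section we introduce the model, describe solutions relative to a price vector, and find the geometry of the best ones.

\subsection{The Probabilistic Model and the Random $d$-KP}

\begin{hypothesis}[The Random Model]\label{H model}
The dimension $d\ge1$ is fixed.
\begin{enumerate}[a.]
\item The items $(w_i,p_i)$ are independent, with a fixed density $f$ that is continuous and positive on $[0,1]^{d+1}$ and zero elsewhere.
\item The capacity is $\delta=n\,m(\lambda_0)$ for a fixed $\lambda_0\in(0,\infty)^{d}$, where $m(\lambda)=\Exp\big(w_1\ind\{p_1>\lambda\cdot w_1\}\big)$.
\end{enumerate}
\end{hypothesis}

\begin{remark}
For $d=1$, condition b holds for $\delta=bn$ with any fixed $0<b<\Exp w_1$. For uniform items and any $d$, it holds when all capacities equal $bn$ with $0<b<1/2$. From now on constants may depend on $d$, $f$ and $\lambda_0$.
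\end{remark}

Let $\kappa=2\int f(w,\lambda_0\cdot w)\,dw$. Let $\A$ be a random vector with density $2\kappa^{-1}f(w,\lambda_0\cdot w)$, multiplied by an independent uniform sign. Put
\[
\Lambda=\big\{\lambda\in n^{-1}\mathbb Z^{d}:\|\lambda-\lambda_0\|\le L/\sqrt n\big\},\qquad L_0=L/\sqrt{\ln L}.
\]

\begin{definition}
Fix a price $\lambda\in\Lambda$.
\begin{enumerate}[(i)]
\item Item $i$ has \textbf{reduced profit} $\bar p_i=p_i-\lambda\cdot w_i$ and \textbf{loss} $u_i=\kappa n|\bar p_i|/L$. Put $g_i=\ind\{\bar p_i>0\}$, $a_i=(1-2g_i)w_i$ and $K=\delta-w(g)$.
\item We identify a solution $x$ with the set $S=x\sd g$. Its slack is $\sigma(S)=K-a(S)$, and its \textbf{regret} is
\[
R(S)=u(S)+\frac{\kappa n}{L}\,\lambda\cdot\sigma(S).
\]
\item The \textbf{core} consists of the items with $u_i\le L^{2}$. A set $S$ is \textbf{tight} if $\|\sigma(S)\|\le L^{3}/n$. The price is \textbf{admissible} if $\|K\|\le L_0$.
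\end{enumerate}
\end{definition}

With $\Psi(\lambda)=\lambda\cdot\delta+\sum_i\max(\bar p_i,0)$, every solution, feasible or not, satisfies
\begin{equation}\label{E profit}
p(x)=\Psi(\lambda)-\frac{L}{\kappa n}R(S).
\end{equation}
Improving a solution thus means decreasing its regret. A feasible $S$ has $R(S)\ge u(S)\ge0$. If moreover $R(S)=O(L)$, then $S$ is tight and contained in the core.

Fix a cube $Q\subset[0,1]^{d}$ and $\bar c>0$ such that $2\bar c\le\lambda\cdot w\le1-2\bar c$ for $w\in Q$ and $\lambda$ near $\lambda_0$.

\begin{remark}\label{R helpers}
For fixed $\lambda\in\Lambda$, the density of $\bar p_i$ is bounded above, and it is bounded below on $[-\bar c,\bar c]$. Given all the reduced profits, the weights are independent. If $|\bar p_i|\le\bar c$, the conditional density of $w_i$ is bounded above, and it is bounded below on $Q$. For two such items with reduced profits of opposite signs, $a_i+a_j$ is a difference of two weights. Hence it is a helper, for a constant $\tau$ that we now fix. We call $\{i,j\}$ a \textbf{helper pair}.
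\end{remark}

\begin{lemma}\label{L price}
W.h.p.\ there is an admissible price for which $x^{\mathrm G}\sd g$ has at most $L_0$ items, all of loss at most $\kappa d/L$.
\end{lemma}

\begin{proof}
For every $\lambda\in\R^{d}$, the vector $K=K_\lambda$ is a subgradient of the convex function $\Psi$, and $\Exp K_\lambda=n(m(\lambda_0)-m(\lambda))$. For $\lambda$ near $\lambda_0$,
\[
(\lambda-\lambda_0)\cdot\Exp K_\lambda\ge cn\int_Q\big((\lambda-\lambda_0)\cdot w\big)^{2}dw\ge cn\|\lambda-\lambda_0\|^{2}.
\]
Over a class of sets of finite VC dimension, empirical frequencies are w.h.p.\ uniformly within $O(\sqrt{\ln n/n})$ of the probabilities \cite{VC}. We apply this to intersections of two half-spaces and write each weight coordinate as the integral of the indicators of its level sets. This gives $\sup_\lambda\|K_\lambda-\Exp K_\lambda\|=O(\sqrt{nL})$. Hence $(\lambda-\lambda_0)\cdot K_\lambda>0$ whenever $\|\lambda-\lambda_0\|=L/(2\sqrt n)$, and $\Psi$ has a global minimizer $\lambda^{*}$ within this distance of $\lambda_0$.

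Being positive, $\lambda^{*}$ is an optimal dual solution of the linear relaxation. By complementary slackness, an optimal fractional solution has weight exactly $\delta$. It packs the items of positive reduced profit at $\lambda^{*}$ and omits those of negative reduced profit. Let $\lambda\in\Lambda$ be nearest to $\lambda^{*}$. The fractional solution then agrees with $g$ outside $\{i:|\bar p_i|\le d/n\}$. For each fixed $\lambda$, the size of this set is binomial with bounded mean. It exceeds $L_0$ with probability at most $(C/L_0)^{L_0}$, which is smaller than any fixed power of $1/n$. A union bound over $\Lambda$ completes the proof.
\end{proof}

An admissible price depends on the instance. To remove this dependence, let $\tilde\prob_\lambda$ be the law under which the items are as in \textsc{Hypothesis} \ref{H model}, while $K$ is replaced by an independent uniform point of $[-L_0,L_0]^{d}$. A property of the core and of $K$ holds \textbf{typically} if, for some $c>0$ and all $\lambda\in\Lambda$, it fails with $\tilde\prob_\lambda$-probability at most $n^{-c}$.

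\begin{lemma}\label{L transfer}
A property that holds typically holds w.h.p.\ at every admissible price.
\end{lemma}

\begin{proof}
Write $f$ as a mixture in which the uniform density on $Q\times[1-\bar c,1]$ has positive weight, and mark the items drawn from that component. Except with probability $e^{-cn}$, at least $cn$ items are marked. For $\lambda\in\Lambda$ they lie outside the core and have $g_i=1$. Given the marks and the unmarked items, $K$ is a constant minus a sum of at least $cn$ independent uniform points of $Q$. So its density is at most $Cn^{-d/2}$. Hence $\lambda$ is admissible and the property fails with probability at most $CL_0^{d}n^{-d/2-c}+e^{-cn}$. Since $\#\Lambda\le(3L\sqrt n)^{d}$, the sum over $\Lambda$ tends to zero.
\end{proof}

Under $\tilde\prob_\lambda$, every set $S$ satisfies
\begin{equation}\label{E tight}
\tilde\prob_\lambda\big(S\text{ is tight}\mid\text{the items}\big)\le L^{3d}e^{-L}.
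\end{equation}
The next lemma provides all the counts of core items used below.

\begin{lemma}\label{L lln}
Fix $\eta>0$ and a measurable function $\psi$ with $|\psi(u,a)|\le Ce^{-cu}$. Typically,
\[
\Big|\sum_{i\in\mathrm{core}}\psi(u_i,a_i)-L\int_0^\infty\Exp\psi(u,\A)\,du\Big|\le\eta L .
\]
\end{lemma}

\begin{proof}
The mean of the sum is
\[
\frac L\kappa\sum_{\pm}\int_0^{L^{2}}\!\!\int\psi(u,\mp w)\,f\Big(w,\lambda\cdot w\pm\frac{uL}{\kappa n}\Big)\,dw\,du .
\]
By dominated convergence this is $L\int_0^\infty\Exp\psi(u,\A)\,du+o(L)$, uniformly in $\lambda\in\Lambda$. The $n$ items contribute independent bounded terms of total variance $O(L)$. Bernstein's inequality bounds the failure probability by $e^{-cL}$.
\end{proof}

\subsection{Distances between the best solutions}

Let $\NN_\zeta$ be the collection of feasible sets with $R(S)\le(\alpha/2+\zeta)L$. By \eqref{E profit}, any feasible solution better than a member of $\NN_\zeta$ is also a member. Put $Z=\{i:u_i\le1/50\}$.

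\begin{proposition}\label{P top}
Let $0<\varepsilon\le1/20$ and $\zeta=\varepsilon^{2}/100$. Typically $\#Z\le0.04L$, and all distinct $S,S'\in\NN_\zeta$, with solutions $x,x'$, satisfy the following.
\begin{enumerate}[(i)]
\item $|\#S-\alpha L\ln2|\le\varepsilon L$.
\item $|\#(S\sd S')-\alpha L|\le\varepsilon L$.
\item If $y\in\{-1,0,1\}^{n}$ is supported in $S\cup S'\cup Z$ and $\|w(y)\|\le L^{3}/n$, then $y=0$ or $y=\pm(x-x')$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound on $\#Z$ follows from \textsc{Lemma} \ref{L lln}. Condition on the reduced profits. Let $\mathbb G$ be the law of the random set that contains each core item independently with probability $\varphi(u_i/\alpha)$, so that
\[
\mathbb G(S)=e^{-u(S)/\alpha}\prod_{i\in\mathrm{core}}(1+e^{-u_i/\alpha})^{-1}.
\]
Call $S$ a \emph{candidate} if $u(S)\le(\alpha/2+\zeta)L$. By \textsc{Lemma} \ref{L lln} and \eqref{E integrals}, the product is typically at least $e^{-(1/2+\zeta)L}$. Each candidate then has $\mathbb G(S)\ge e^{-(1+3\zeta)L}$. Likewise, the means of $\#S$ under $\mathbb G$ and of $\#(S\sd S')$ under $\mathbb G\otimes\mathbb G$ are typically within $\varepsilon L/2$ of $\alpha L\ln2$ and $\alpha L$. Both are sums of independent indicators. By Chernoff's bound, at most $2e^{(1+3\zeta-\varepsilon^{2}/12)L}$ candidates violate (i), and at most $2e^{(2+6\zeta-\varepsilon^{2}/12)L}$ pairs of candidates violate (ii).

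The members of $\NN_\zeta$ are tight candidates. If two distinct sets are tight, then $\|w(x-x')\|\le2L^{3}/n$. By \textsc{Lemma} \ref{L ball} and \eqref{E tight}, a given pair is tight with probability at most $L^{O(1)}e^{-2L}$. As $6\zeta<\varepsilon^{2}/12$, union bounds prove (i) and (ii).

For a pair satisfying (i) and (ii),
\[
\#(S\cup S'\cup Z)\le\big(\alpha\ln2+\tfrac\alpha2+\tfrac32\varepsilon+0.04\big)L\le0.85L .
\]
So there are at most $e^{(2+6\zeta)L}3^{0.85L}\le e^{2.95L}$ triples $(S,S',y)$ to consider. If $y\notin\{0,\pm(x-x')\}$, then $y$ and $x-x'$ are linearly independent. The probability that $S,S'$ are tight and $\|w(y)\|\le L^{3}/n$ is then at most $L^{O(1)}e^{-3L}$. This proves (iii).
\end{proof}

\section{Probabilistic Analysis of an Improving Exchange}

We now show that every feasible solution outside $\NN_\zeta$ has a substantially better one nearby. Two ranges of regret are treated separately.

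\subsection{Solutions with large regret}

Here we undo a small fraction of $S$ and correct the weight with cheap items. Samples of $S$ refer to the vectors $(1,u_i,a_i)$.

\begin{proposition}\label{P far}
For every $\eta\in(0,1/2]$ there is $B\ge1$ such that the following holds w.h.p., at every admissible price and for every feasible $S$ with $R(S)\ge BL$. There is $\theta_0\in(0,1]$ with $\theta_0\#S\le\eta L/2$ such that, for every $\theta$-sample $z$ of $S$ with $\theta_0\le\theta\le1$, some feasible $T$ satisfies
\[
R(T)\le(1-\theta/2)R(S),\qquad\#\big((S\sd T)\setminus\supp z\big)\le\eta L/5 .
\]
In particular, some feasible $T$ has $R(T)\le(1-\theta_0/2)R(S)$ and $\#(S\sd T)\le\eta L$.
\end{proposition}

\begin{proof}
The last sentence follows from the rest and \textsc{Lemma} \ref{L sample}(i).

\emph{Step 1: two properties of the instance.} For fixed $\lambda$, each event in this step fails with probability $o(n^{-d})$, so they hold w.h.p.\ throughout $\Lambda$. By Chernoff's bound there is $C_1\ge1$ such that
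\begin{equation}\label{E count}
\#\{i:u_i\le t\}\le C_1tL\qquad\text{for all }t\ge1 .
\end{equation}
Let $H_0$ be a large constant. Consider those intervals $[jH_0,(j+1)H_0)$, $j\ge0$, that lie in $[0,\bar c\kappa n/L]$. By \textsc{Remark} \ref{R helpers} and Chernoff's bound, there is $c_1>0$, independent of $H_0$, such that each interval contains the losses of at least $4N$ items of each sign, where $N=\lceil c_1H_0L\rceil$. Using only the reduced profits, select $4N$ items of each sign. Call this set the \emph{window} $W_j$.

Choose $\chi\in(0,1]$ with $8h(\chi/8)\le c_0/2$. Then choose $\rho>0$ such that
\[
\rho':=(1+2C_0)\rho\le\min\Big\{\frac\eta5,\frac{\chi c_1\eta}{32C_1}\Big\}.
\]
Condition on the reduced profits, and fix $E\subseteq W_j$ with $\#E\le\chi N$. The set $W_j\setminus E$ contains $N$ disjoint helper pairs and a further set $I$ of $N$ items. Let $\F$ consist of the subsets of $I$ of size $\lfloor\rho L\rfloor$. For $H_0$ large, $\#\F\ge e^{L}$ and \textsc{Lemma} \ref{L hit} applies with $v_i=a_i$. There are at most $ne^{c_0N/2}$ pairs $(j,E)$, so the total failure probability is at most $ne^{c_0N/2}(e^{-JL}+e^{2L-c_0N})$. This is $o(n^{-d})$ if first $H_0$ and then $J$ are taken large. We obtain the following property.
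\begin{itemize}
\item[($\ast$)] If $\#(S\cap W_j)\le\chi N$ and $\|t\|\le\rho L$, there is $F\subseteq W_j\setminus S$ with $\#F\le\rho'L$ and $t-a(F)\in[0,1/n]^{d}$.
\end{itemize}

\emph{Step 2: undoing a sample.} Let $R=R(S)\ge BL$ with $B\ge C_1$, and put $s=2\sqrt{C_1LR}$. By \eqref{E count}, $\#S\le C_1tL+R/t$ for every $t\ge1$. Hence $\#S\le s$. Set
\[
\theta_0=\frac{\eta L}{2s},\qquad\text{so that}\qquad\theta_0R=\frac{\eta s}{8C_1}.
\]
Given $z$, \textsc{Lemma} \ref{L sample}(i) yields $U\subseteq\supp z$ with $u(U)\ge\theta u(S)$ and $\|a(U)-\theta a(S)\|\le d+2$. Then
\[
\sigma(S\setminus U)=(1-\theta)\sigma(S)+t,\qquad t=\theta K+a(U)-\theta a(S),\qquad\|t\|=o(L).
\]

\emph{Step 3: correcting the weight.} Suppose there are at least $\lceil s/(\chi N)\rceil$ windows. One of the first $\lceil s/(\chi N)\rceil$ contains at most $\chi N$ items of $S$. Its losses are at most $s/(\chi c_1L)+H_0$. Take $F$ from ($\ast$) and put $T=(S\setminus U)\cup F$. Then $\sigma(T)\in(1-\theta)\sigma(S)+[0,1/n]^{d}$, so $T$ is feasible and
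\[
R(T)\le(1-\theta)R+\frac{\rho's}{\chi c_1}+\rho'H_0L+1 .
\]
The second term is at most $\theta_0R/4$ by the choice of $\rho$. So is the sum of the last two if $B$ is large.

If there are fewer windows, then $s\ge cn$ and therefore $\theta_0R\ge cn$. The solution $S\setminus U$ violates each constraint by at most $\|t\|$. While a constraint is violated, some packed item has weight at least $\min_l\delta_l/n$ in it, and this is a positive constant. Removing such items, we reach a feasible $T$ after $o(L)$ removals. By \eqref{E profit}, $R(T)\le(1-\theta)R+o(n)\le(1-\theta/2)R$.
\end{proof}

\subsection{Solutions with moderate regret}

In this subsection $B\ge1$ is fixed, $\rho>0$ is a constant that is small in terms of $B$, and $H=\rho^{-1/2}$. Put
\[
\mathcal S=\{S:u(S)\le BL\},\qquad M(S)=S\cup\{i:u_i\le H\},\qquad Y=\{i:u_i\le\rho/2\}.
\]
We have $\#S\le\#\{i:u_i\le1\}+u(S)$ and $\#\mathcal S\le e^{BL}\prod_{i\in\mathrm{core}}(1+e^{-u_i})$. By \textsc{Lemma} \ref{L lln}, typically
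\begin{equation}\label{E sizes}
\#\mathcal S\le e^{(B+1)L},\qquad\#S\le(B+2)L,\qquad\#M(S)+u(M(S))=O(L),\qquad\tfrac14\rho L\le\#Y\le\rho L
\end{equation}
for all $S\in\mathcal S$. The first lemma says that a fractional solution of entropy about $L$ can be rounded at little cost.

\begin{lemma}\label{L round}
Typically, the following holds for all $S\in\mathcal S$ and all $q\in[0,1]^{M(S)}$ with
\[
\sum_ih(q_i)\ge(1-\rho)L,\qquad\|a(q)\|\le2\rho L,\qquad u(q)\le2BL .
\]
There is a feasible $T$ with $T\cap Y=S\cap Y$ and
\[
\#(S\sd T)\le|q-\ind_S|_1+30C_0\sqrt\rho\,L,\qquad R(T)\le u(q)+30C_0\sqrt\rho\,L .
\]
\end{lemma}

\begin{proof}
Divide $[0,1]^{d}$ into $\lceil L\rceil^{d}$ equal cubic cells. Define $\tilde a_i$ like $a_i$, with $w_i$ replaced by the center of its cell. Then $\|\tilde a(F)-a(F)\|=O(1)$ for $F\subseteq M(S)$. For integers $0\le r,\ell\le L^{2}$, let
\[
\F(S,r,\ell)=\big\{F\subseteq M(S):\ F\cap Y=S\cap Y,\ \#(S\sd F)\le r,\ u(F)\le\ell,\ \|\tilde a(F)\|\le4\rho L\big\}.
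\]
This family depends only on the reduced profits and on the cells of the items of $M(S)$. Call it \emph{large} if it has at least $e^{(1-5\rho)L}$ members.

\emph{Large families can be completed.} Condition on the reduced profits. Typically there are at least $HL/4$ items of each sign with $H<u_i\le2H$. For small $\rho$, these contain $N=\lceil(B+4)L/c_0\rceil$ disjoint helper pairs outside any given $S\in\mathcal S$. Also, typically no core item falls in a cell of conditional probability below $e^{-\rho L}$, since the expected number of such items is at most $L^{O(1)}e^{-\rho L}$.

Fix $(S,r,\ell)$. Condition further on the cells of the items of $M(S)$, none of them of this kind. Their weights remain independent with densities at most $Ce^{\rho L}$, and the helper pairs are unaffected. If the family is large, \textsc{Lemma} \ref{L hit} applies with $5\rho$ in place of $\rho$ and $J=B+2$. It fails with probability at most $2e^{-(B+2)L}$, so by \eqref{E sizes} we may sum over all $(S,r,\ell)$. Now use the target $t=K$. Typically, every large family has a member that becomes a set $T$ with $\sigma(T)\in[0,1/n]^{d}$ after adding at most $10C_0\rho L$ items with losses in $(H,2H]$.

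\emph{The vector $q$ gives a large family.} Reset $q$ to $\ind_S$ on $Y$. This changes the entropy, $a(q)$ and $u(q)$ by at most $\rho L$ each, and does not increase $|q-\ind_S|_1$. Draw $F\subseteq M(S)$ with independent coordinates and these marginals, and let $P(F)$ be the probability of the outcome. In terms of the original $q$, put
\[
r=\lceil|q-\ind_S|_1+\rho L\rceil,\qquad\ell=\lceil u(q)+2\rho L\rceil .
\]
The variables $\ln P(F)$, $\#(S\sd F)$ and the coordinates of $a(F)$ have variance $O(L)$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
P(F)\le e^{-(1-3\rho)L},\qquad\#(S\sd F)\le r,\qquad\|\tilde a(F)\|\le4\rho L .
\]
By Markov's inequality, $u(F)\le\ell$ with probability at least $\rho/(2B+2)$. Hence $\F(S,r,\ell)$ has at least $ce^{(1-3\rho)L}$ members and is large. Its completion satisfies $\#(S\sd T)\le r+10C_0\rho L$ and $R(T)\le\ell+20C_0\sqrt\rho\,L+1$, which proves the lemma.
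\end{proof}

The next lemma is the source of the sharp constant. It provides enough entropy within distance $\alpha L$ of every tight set, however unusual that set is.

\begin{lemma}\label{L entropy}
Typically, for every tight $S\in\mathcal S$ there is $q\in[0,1]^{M(S)}$ with
\begin{equation}\label{E constraints}
|q-\ind_S|_1\le\alpha L,\qquad u(q)\le u(S)+\rho L,\qquad\|a(q)-a(S)\|\le\rho L,
\end{equation}
and $\sum_ih(q_i)\ge(1-\rho)L$.
\end{lemma}

\begin{proof}
Let $s_i=-1$ for $i\in S$ and $s_i=1$ otherwise. Write $q_i=\ind_S(i)+s_i\xi_i$ with $\xi_i\in[0,1]$, so that $h(q_i)=h(\xi_i)$. Attach multipliers $\mu\ge0$, $\beta\ge0$ and $\gamma\in\R^{d}$ to the constraints \eqref{E constraints}, and put $z_i=\beta u_i+\gamma\cdot a_i$. The Lagrangian of the entropy maximization is
\[
(\alpha\mu+\rho\beta+\rho|\gamma|_1)L+\sum_{i\in M(S)}\big[h(\xi_i)-(\mu+s_iz_i)\xi_i\big].
\]
It is continuous, concave in $\xi$ on a compact convex set, and convex in the multipliers. So maximum and infimum may be exchanged \cite{Sion}. Since $\max_\xi[h(\xi)-t\xi]=\ln(1+e^{-t})$, it suffices to show that
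\[
\Phi_S(\mu,\beta,\gamma):=(\alpha\mu+\rho\beta+\rho|\gamma|_1)L+\sum_{i\in M(S)}\ln(1+e^{-\mu-s_iz_i})\ge(1-\rho)L
\]
for all multipliers. This is clear outside the compact set given by $\alpha\mu\le1-\rho$ and $\beta+|\gamma|_1\le1/\rho$. By \eqref{E sizes}, $\Phi_S/L$ is Lipschitz with a constant independent of $n$ and $S$. Passing to a finite net, we may fix one point of the compact set. We show that at this point, typically, $\Phi_S\ge(1-\rho/2)L$ for all tight $S\in\mathcal S$.

The vector $\A$ is symmetric and bounded, with bounded density. Hence there is $c_2>0$ such that $\prob(\gamma\cdot\A\le-c_2|\gamma|_1)\ge1/4$ for all $\gamma$. Put $H_1=5(B+27)$. For small $\rho$ we have $H\ge\max\{H_1,2H_1/c_2\}$.

\emph{Case 1: $\beta H_1\le1+c_2|\gamma|_1$.} Typically at least $H_1L/5$ items have $u_i\le H_1$ and $\gamma\cdot a_i\le-c_2|\gamma|_1$. For these items $z_i\le1$, and by \eqref{E sizes} at least $25L$ of them lie outside $S$. Since $\mu<2$, each of the latter contributes at least $\ln(1+e^{-3})>1/25$. Thus $\Phi_S\ge L$.

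\emph{Case 2: $\beta H_1>1+c_2|\gamma|_1$.} Now $z_i\ge\beta u_i/2\ge u_i/(2H_1)$ whenever $u_i>H$. Define
\[
X(S)=\sum_{i\in\mathrm{core}}\ln(1+e^{-\mu-s_iz_i}).
\]
The items outside $M(S)$ contribute at most $\sum_{u_i>H}e^{-u_i/(2H_1)}$. For small $\rho$, this is typically at most $\rho L/8$. Let $\nu=1-\alpha\mu\in[\rho,1]$, and call $S\in\mathcal S$ \emph{bad} if $\Phi_S<(1-\rho/2)L$. A bad set has $X(S)<(\nu-3\rho/8)L$, whence
\begin{equation}\label{E bad}
e^{-X(S)/\nu}\ge e^{-L+3\rho L/8}.
\end{equation}
On the other hand, with $\Gamma$ as in \textsc{Lemma} \ref{L integral},
\[
\sum_{S\subseteq\mathrm{core}}e^{-X(S)/\nu}=\exp\sum_{i\in\mathrm{core}}\Gamma(z_i).
\]
Because $\Gamma$ is even and $\A$ is symmetric, both $\gamma$ and the law of $\A$ drop out of the limiting integral:
\[
\int_0^\infty\Exp\,\Gamma(\beta u+\gamma\cdot\A)\,du=\frac12\,\Exp\int_{-\infty}^{\infty}\Gamma(\beta u+\gamma\cdot\A)\,du=\frac1\beta\int_0^\infty\Gamma\le0 .
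\]
By \textsc{Lemma} \ref{L lln}, the sum over $S$ is typically at most $e^{\rho L/8}$. By \eqref{E bad}, there are then at most $e^{L-\rho L/4}$ bad sets. Being bad does not depend on $K$, so \eqref{E tight} shows that typically no bad set is tight.
\end{proof}

\begin{proposition}\label{P middle}
For all $B\ge1$ and $\varepsilon,\zeta\in(0,1)$ there is $c>0$ such that, typically, the following hold.
\begin{enumerate}[(i)]
\item For every feasible $S$ with $(\alpha/2+\zeta)L<R(S)\le BL$, some feasible $T$ has $\#(S\sd T)\le(\alpha+\varepsilon)L$ and $R(T)\le R(S)-cL$.
\item $\#\NN_\zeta\ge n^{c}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\theta=\varepsilon/(2B+6)$, and take $\rho$ so small that $\rho+30C_0\sqrt\rho\le\theta\zeta/2$. Let $q^{*}_i=\varphi(u_i/\alpha)$ if $u_i\le H$, and $q^{*}_i=0$ otherwise. The tails beyond $H=\rho^{-1/2}$ of the integrals involved are $o(\rho)$ as $\rho\to0$. So, for small $\rho$, \textsc{Lemma} \ref{L lln} and \eqref{E integrals} show that typically
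\[
\sum_ih(q^{*}_i)\ge(1-\rho)L,\qquad u(q^{*})\le(\alpha/2+\rho)L,\qquad\|a(q^{*})\|\le\rho L,\qquad|q^{*}|_1\le L .
\]

(i) The set $S$ is tight and belongs to $\mathcal S$. In particular, $\|a(S)\|\le L_0+1$. Take $q$ from \textsc{Lemma} \ref{L entropy} and put $q'=(1-\theta)q+\theta q^{*}$. By concavity, the entropy of $q'$ is at least $(1-\rho)L$. Moreover $\|a(q')\|\le2\rho L$, and
\[
|q'-\ind_S|_1\le\alpha L+\theta(B+3)L=(\alpha+\varepsilon/2)L,\qquad u(q')\le R(S)-\theta\zeta L+\rho L .
\]
\textsc{Lemma} \ref{L round} gives the required $T$, with $R(T)\le R(S)-\theta\zeta L/2$.

(ii) Apply \textsc{Lemma} \ref{L round} to $q^{*}$ and each $S\subseteq Y$. We obtain members of $\NN_\zeta$ with $2^{\#Y}\ge2^{\rho L/4}$ different intersections with $Y$.
\end{proof}

\section{Performance Estimates for the Divide-and-Conquer Method}

In the proofs of this section we fix $\varepsilon'=\min\{\varepsilon/2,1/20\}$, put $\zeta=\varepsilon'^{2}/100$, and take $B$ from \textsc{Proposition} \ref{P far} with $\eta=1/2$. We work at the price given by \textsc{Lemma} \ref{L price}. In view of \textsc{Lemma} \ref{L transfer}, \textsc{Propositions} \ref{P top}, \ref{P far} and \ref{P middle} hold there w.h.p., with $\varepsilon'$ in place of $\varepsilon$. In particular, $\NN_\zeta$ contains the $\lfloor n^{c}\rfloor$ best feasible solutions.

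\subsection{The exactness radius and the critical leaf size}

\begin{theorem}\label{T radius}
Under \textsc{Hypothesis} \ref{H model},
\[
\frac{r^{*}}{\ln n}\longrightarrow\frac{6d}{\pi^{2}}\qquad\text{in probability.}
\]
More precisely, for every $\varepsilon>0$ there are $c,C>0$ such that w.h.p.\ the following hold.
\begin{enumerate}[(i)]
\item Every feasible $x\ne x^{*}$ can be improved by changing at most $(\alpha+\varepsilon)L$ items.
\item Any two of the $\lfloor n^{c}\rfloor$ best feasible solutions differ in more than $(\alpha-\varepsilon)L$ items.
\item If a feasible $x$ cannot be improved by changing at most $\varepsilon L$ items, then $p(x^{*})-p(x)\le C\ln^{2}n/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $S$ be the set of $x$. If $R(S)\ge BL$, use \textsc{Proposition} \ref{P far} and $1/2<\alpha$. If $(\alpha/2+\zeta)L<R(S)<BL$, use \textsc{Proposition} \ref{P middle}(i). If $S\in\NN_\zeta$, move to $x^{*}$ and use \textsc{Proposition} \ref{P top}(ii). That statement also gives (ii). Part (ii), applied to the two best solutions, gives $r^{*}>(\alpha-\varepsilon)L$, and the limit follows. Part (iii) follows from \eqref{E profit} and \textsc{Proposition} \ref{P far} with $\eta=\min\{\varepsilon,1/2\}$.
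\end{proof}

A round may change all its leaves at once, so its output can be far from the control solution even when the leaves are small. Nevertheless, the threshold is the same.

\begin{theorem}\label{T leaf}
Under \textsc{Hypothesis} \ref{H model}, for every $\varepsilon>0$ there is $c>0$ such that w.h.p.\ the following hold.
\begin{enumerate}[(i)]
\item Each of the $\lfloor n^{c}\rfloor$ best feasible solutions is left unchanged by every round whose leaves have at most $(\alpha-\varepsilon)L$ items, whatever the partition and the shares.
\item Let $\ell$ be an integer with $(\alpha+\varepsilon)L\le\ell\le n$. Suppose that in each round $V_1$ is a new uniformly random set of $\ell$ items and receives all the slack. Then the iterated method almost surely reaches $x^{*}$ from every feasible start, however the other items are divided.
\end{enumerate}
\end{theorem}

\begin{proof}
Let a round take $x\in\NN_\zeta$ to $x'\ne x$. Then $x'\in\NN_\zeta$, and both solutions are tight. \textsc{Lemma} \ref{L control}(iii) gives $-\sigma(x')\le w(y^{j})\le\sigma(x)$, so $\|w(y^{j})\|\le L^{3}/n$ for every $j$. By \textsc{Proposition} \ref{P top}(iii), each $y^{j}$ is zero or equal to $x'-x$. Hence
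\begin{equation}\label{E oneleaf}
x\sd x'\text{ lies in a single leaf, and }\#(x\sd x')\ge(\alpha-\varepsilon')L .
\end{equation}
This proves (i). For (ii), by \textsc{Theorem} \ref{T radius}(i) and \textsc{Lemma} \ref{L control}(ii), a round improves any non-optimal control solution with probability at least $\binom n\ell^{-1}$. There are finitely many solutions, so the claim follows.
\end{proof}

\subsection{The number of rounds}

For a fixed instance, let $t_k(x)$ be the expected number of independent random rounds with $k$ leaves that the iterated method needs to reach $x^{*}$ from $x$.

\begin{theorem}\label{T rounds}
Under \textsc{Hypothesis} \ref{H model}, for every $\varepsilon>0$, w.h.p.\ and simultaneously for all $k\ge2$,
\[
n^{(\alpha-\varepsilon)d\ln k}\ \le\ \max_{x\text{ feasible}}t_k(x)\ \le\ n^{(\alpha+\varepsilon)d\ln k}.
\]
For some $c>0$, the lower bound holds for every start $x\ne x^{*}$ among the $\lfloor n^{c}\rfloor$ best solutions, and for every rule for choosing the shares.
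\end{theorem}

\begin{proof}
Note that $n^{d\ln k}=k^{L}$. Started in $\NN_\zeta$, the method stays there. By \eqref{E oneleaf}, each round reaches $x^{*}$ from another member with probability at most $k^{1-(\alpha-\varepsilon')L}$. This gives the lower bound.

For the upper bound, recall that the regret never increases. By \textsc{Lemma} \ref{L control}(ii), a round started at $S$ does at least as well as a given feasible $T$ with probability at least $k^{-\#(S\sd T)}$.

Suppose first that $R(S)\ge BL$, and put $\theta_1=(2k)^{-d-2}/2\ge k^{-2d-5}$. We claim that, with probability at least $k^{-L/2}$, the round multiplies the regret by at most $1-\theta_1/2$. If $\theta_0\ge\theta_1$, this follows from the last sentence of \textsc{Proposition} \ref{P far}. Otherwise, couple $V_1$ so that it contains two independent random sets, each including every item independently with probability $1/(2k)$. By \textsc{Lemma} \ref{L sample}(ii), with probability at least $\theta_1$ the first set supports a $\theta$-sample with $\theta\ge\theta_1$. \textsc{Proposition} \ref{P far} then requires at most $L/10$ further items. The second set contains them with probability at least $(2k)^{-L/10}\ge k^{-L/5}$. The claim follows.

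The initial regret is at most $n^{3}$, so $O(L/\theta_1)$ successes bring it below $BL$. On average this takes $O(Lk^{L/2+2d+5})$ rounds. Next, a bounded number of the moves in \textsc{Proposition} \ref{P middle}(i) leads to $\NN_\zeta$, and one more move leads to $x^{*}$. Each of these takes at most $k^{(\alpha+\varepsilon')L}$ rounds on average. For large $n$ the total is at most $k^{(\alpha+\varepsilon)L}$, uniformly in $k\ge2$.
\end{proof}

\subsection{The greedy solution as control solution}

We close with the control solution used in \cite{MM2}. The next result gives the chance that one subdivision loses nothing. It also shows that sharing the slack equally, as a Divide-and-Conquer pair does there, rules this out in the present model.

\begin{theorem}\label{T greedy}
Under \textsc{Hypothesis} \ref{H model}, for every $\varepsilon>0$, w.h.p.\ the number $D=\#(x^{\mathrm G}\sd x^{*})$ satisfies $|D-\alpha L\ln2|\le\varepsilon L$, and the following hold for all $k\ge2$.
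\begin{enumerate}[(i)]
\item A random round with $k$ leaves and control solution $x^{\mathrm G}$ returns $x^{*}$ with probability exactly $k^{-D}$.
\item No round with $k$ leaves, control solution $x^{\mathrm G}$ and equal shares returns $x^{*}$, whatever the partition.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S^{*}=x^{*}\sd g$. By \textsc{Lemma} \ref{L price}, $x^{\mathrm G}\sd g$ is a subset of $Z$ of size $o(L)$. The estimate for $D$ now follows from \textsc{Proposition} \ref{P top}(i).

We have $\#(S^{*}\cup Z)\le0.52L$, while any other member of $\NN_\zeta$ differs from $x^{*}$ in at least $0.55L$ items. Apply \textsc{Proposition} \ref{P top}(iii) to $x^{*}$ and such a member. It shows that no nonzero $y\in\{-1,0,1\}^{n}$ supported in $S^{*}\cup Z$ has $\|w(y)\|\le L^{3}/n$.

Suppose that a round takes $x^{\mathrm G}$ to $x^{*}$. The vectors $y^{j}$ of \textsc{Lemma} \ref{L control}(iii) have disjoint supports inside $S^{*}\cup Z$. In case (i), $\|w(y^{j})\|\le\|\sigma(x^{*})\|\le L^{3}/n$ for $j\ge2$, so these vectors vanish and $x^{\mathrm G}\sd x^{*}\subseteq V_1$. This inclusion has probability $k^{-D}$, and it is also sufficient by \textsc{Lemma} \ref{L control}(ii). In case (ii), $\|w(y^{j}-y^{l})\|\le\|\sigma(x^{*})\|$ for all $j\ne l$. So all the $y^{j}$ vanish, which contradicts $D>0$.
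\end{proof}

\textsc{Table} \ref{Tbl} evaluates the exponents for the 0-1KP, when the leaves come from a complete binary tree with random splits.

\begin{table}[h!]
\centering
\begin{tabular}{l|cccc}
\hline
Height of the tree & 1 & 2 & 3 & 4\\
Number of leaves $k$ & 2 & 4 & 8 & 16\\
\hline
Iterated method, worst start: $\alpha\ln k$ & 0.421 & 0.843 & 1.264 & 1.686\\
Independent rounds from $x^{\mathrm G}$: $\alpha\ln2\,\ln k$ & 0.292 & 0.584 & 0.876 & 1.168\\
\hline
\end{tabular}
\caption{Limiting exponent of $n$ in the expected number of rounds needed to find $x^{*}$, for $d=1$.}
\label{Tbl}
\end{table}

\section{Conclusions and Final Discussion}

Under \textsc{Hypothesis} \ref{H model}, the analysis leads to the following conclusions.

\begin{enumerate}[(i)]
\item Iteration makes Divide-and-Conquer an exact method, even with leaves of logarithmic size. The critical size for convergence from every start is $(6d/\pi^{2})\ln n$. It coincides with the radius at which all Hamming local optima become global.

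\item A fixed number of random leaves gives convergence in polynomially many rounds. If $k\to\infty$, the number of rounds from the worst start is superpolynomial. These statements count rounds, and we do not claim a running time better than that of the core algorithms in \cite{BV}.

\item A better control solution need not be a better starting point. From the second best solution the optimum takes $k^{(\alpha+o(1))L}$ rounds on average, whereas independent rounds from the greedy solution take only $k^{(\alpha\ln2+o(1))L}$. The best solutions are closer to the greedy solution than they are to each other.

\item The lower bound in \textsc{Theorem} \ref{T rounds} is proved for starts among the best solutions. For the iterated method started at $x^{\mathrm G}$ we have proved only the upper bound, and the exact exponent for that start remains open. The results are asymptotic, with $d$ fixed, and give no estimate of the error at a given $n$.
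\end{enumerate}

\end{document}
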